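# Extreme rays, metric inequalities and formulation size in multicommodity capacitated network design

Claude

*Autonomous unpublished manuscript*

**Abstract** Benders decomposition for multicommodity capacitated network design takes its feasibility cuts from the rays of a dual cone. Costa, Cordeau and Gendron (2009) stated that the non-trivial extreme rays of this cone always give metric inequalities. We show that this is false in general, and that it holds if and only if the subnetwork of every commodity is two-terminal series-parallel. We then recover the property on every network with $n$ nodes by reformulating the flow subproblem with $n^{O(\log n)}$ variables per commodity. The size is polynomial for bounded treewidth. Among formulations that describe each commodity by its own linear system, the general bound is optimal up to the constant in the exponent, even for two commodities in an acyclic network. In the same class of formulations, making every non-trivial extreme ray facet-defining takes, in the worst case, a number of variables exponential in the number of arcs.

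**Keywords** Multicommodity capacitated network design · Benders decomposition · Metric inequalities · Series-parallel networks · Extended formulations

## 1 Introduction

Many algorithms for capacitated network design alternate between choosing capacities and testing whether the demands can be routed. When the test fails, a dual ray supplies a cut [2]. The strongest cut with given coefficients on the capacities is a metric inequality [9, 14]. It is therefore useful to know when an extreme ray is guaranteed to give one.

Let $G=(N,A,K)$ be a directed network without parallel arcs. Commodity $k\in K$ has origin $O(k)$, destination $D(k)\neq O(k)$ and demand $d_k>0$. A *path* is simple and directed. A *chain* is a simple path of the underlying undirected multigraph, so it may traverse arcs backwards. The subnetwork $G^k=(N^k,A^k)$ is the union of the paths from $O(k)$ to $D(k)$, and we assume that it is non-empty. We write $\chi_B$ for the incidence vector of a set $B$, $e_a$ for a unit vector, and $\alpha(B)=\sum_{a\in B}\alpha_a$.

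Let $\Omega\subseteq\mathbb R^A$ be the polyhedron of *feasible* capacity vectors: those $\omega$ for which each commodity $k$ can send $d_k$ units through $G^k$, with total flow at most $\omega_a$ on each arc $a$. The usual arc-flow formulation of this subproblem has the dual cone

$$P_D=\{(\pi,\alpha)\mid \alpha\ge 0,\ \ \pi^k_{O(k)}=0,\ \ \pi^k_j-\pi^k_i\le\alpha_{ij},\ \forall (i,j)\in A^k,\ \forall k\in K\}.$$

We also consider other formulations. A *block formulation* specifies, for each $k$, a real matrix $M^k$ of full row rank, a real matrix $U^k$ and a vector $b^k$. The rows of $U^k$ are indexed by $A$ and vanish outside $A^k$. We require

$$\{U^kx\mid M^kx=b^k,\ x\ge0\}+\mathbb R^A_+=\operatorname{conv}\{\chi_P\mid P\text{ is an }O(k)\text{–}D(k)\text{ path}\}+\mathbb R^A_+. \tag{1}$$

Then $\omega\in\Omega$ if and only if the system

$$M^kx^k=d_kb^k,\quad x^k\ge0\quad(k\in K),\qquad \sum_{k\in K}U^kx^k\le\omega$$

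has a solution. Thus each commodity has an arbitrary linear description, and the commodities interact only through the capacity constraints. The *size* $m_k$ of block $k$ is its number of variables. The dual cone is

$$Q=\{(z,\alpha)\mid \alpha\ge0,\ z^k\in F^k(\alpha),\ \forall k\in K\},\qquad F^k(\alpha)=\{z\mid (M^k)^Tz\le (U^k)^T\alpha\}.$$

We put $\lambda_k=b^k\cdot z^k$. For the arc-flow formulation, $Q=P_D$ and $\lambda_k=\pi^k_{D(k)}$.

A point of $Q$ is called a *ray*. A non-zero ray is *extreme* if it is not the sum of two non-proportional rays. We compare three classes of inequalities:

- *Benders inequalities.* Each ray gives the valid inequality
$$\alpha\cdot\omega\ge\sum_{k\in K}d_k\lambda_k. \tag{2}$$
The ray and the inequality are *non-trivial* if $\alpha\ne0$.
- *Metric inequalities.* For $\alpha\ge 0$, let $\ell_k(\alpha)$ be the length of a shortest $O(k)$–$D(k)$ path. The metric inequality for $\alpha$ is
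$$\alpha\cdot\omega\ge\sum_{k\in K}d_k\ell_k(\alpha). \tag{3}$$
Its right-hand side is the minimum of $\alpha\cdot\omega$ over $\Omega$.
- *Facet-defining inequalities of $\Omega$.* Since $\Omega$ is full-dimensional with recession cone $\mathbb R^A_+$, these form a subclass of the metric inequalities.

A formulation has the *metric property* if (2) is a metric inequality for every non-trivial extreme ray. It has the *facet property* if (2) is facet-defining for every such ray.

Proposition 1 of Costa, Cordeau and Gendron [5] states that the arc-flow formulation always has the metric property. That statement is incorrect, and we know of no earlier correction. We replace it by the following results:

1. The arc-flow formulation has the metric property if and only if every $G^k$ is two-terminal series-parallel (Proposition 1).
2. Every network has a block formulation with the metric property and $m_k\le |N^k|^{O(\log(\tau_k+2))}$, where $\tau_k$ is the treewidth of $G^k$. In particular, blocks of size $|N|^{O(\log|N|)}$ always suffice (Proposition 2).
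3. On a family of acyclic two-commodity networks, every block formulation with the metric property has a block of size $|N|^{\Omega(\log |N|)}$ (Proposition 3).
4. The facet property can always be obtained with blocks of size at most $2^{|A|}$. Block formulations can need size $2^{\Omega(|A|)}$ to obtain it, even if every $G^k$ is series-parallel (Propositions 4 and 5).

Earlier work on the strength of Benders cuts mostly concerns the selection of a good dual solution [3, 4, 8, 11]. Magnanti and Wong [11] also study the choice of model. Brandenberg and Stursberg [3] observe that, for general linear programs, an extreme certificate can give a non-supporting cut. They and Conforti and Wolsey [4] show how to select facet-defining cuts. Our question is how large a formulation must be for *all* its non-trivial extreme rays to be good. The separate question of when cut conditions imply the metric inequalities is studied in [6].

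Several of our tools come from other areas. The obstruction in the first result is the Wheatstone bridge, which also governs the greedy algorithm for minimum cost flows [1] and Braess's paradox [12]. The second result adapts the halving recursion of Savitch [19]. The third reduces to a lower bound on monotone span programs by Robere, Pitassi, Rossman and Cook [17]. A different connection between linear programs and span programs appears in [13].

Section 2 treats the arc-flow formulation. Sections 3 and 4 determine the worst-case cost of the metric and facet properties, and Sect. 5 states what remains open.

## 2 Extreme rays of the arc-flow formulation

In this section, we characterize the networks on which the statement of [5] holds, and we give a five-node counterexample.

We use some standard facts throughout. The cone $Q$ is pointed, because each $M^k$ has full row rank. Imposing equality in valid homogeneous inequalities defines a face of $Q$. Each face is generated by the extreme rays of $Q$ that it contains. If a sum of rays lies in a face, then so does every term.

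**Lemma 1** *In any block formulation, the following hold.*

(a) *For $\alpha\ge0$, $\max\{b^k\cdot z\mid z\in F^k(\alpha)\}=\ell_k(\alpha)$, and the maximum is attained at a vertex. In particular, $\lambda_k\le\alpha(P)$ is valid on $Q$ for each $O(k)$–$D(k)$ path $P$, and (2) is metric if and only if $\lambda_k=\ell_k(\alpha)$ for every $k$.*

(b) *If $(z,\alpha)$ is a non-trivial extreme ray, then each $z^k$ is a vertex of $F^k(\alpha)$.*

*Proof* By (1), $\min\{\alpha\cdot U^kx\mid M^kx=b^k,\ x\geq0\}=\ell_k(\alpha)$. Part (a) follows from linear programming duality, the rank condition and $d_k>0$.

For (b), suppose that $z^k$ is the midpoint of two distinct points of $F^k(\alpha)$. Then $(z,\alpha)$ is the midpoint of two distinct rays with the same $\alpha\neq0$. These rays are not proportional, a contradiction. □

A digraph with a source and a sink is *(two-terminal) series-parallel* if it can be built from single arcs by series and parallel compositions. Parallel arcs are allowed in this definition.

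**Lemma 2** *Let $H$ be a digraph that is the union of its $s$–$t$ paths. Then $H$ is series-parallel with terminals $s,t$ if and only if every $s$–$t$ chain traverses all its arcs forwards.*

*Proof* Necessity follows by induction. In a parallel composition, an $s$–$t$ chain stays in one part. In a series composition, it splits into a source–sink chain of each part.

For sufficiency we use a classical theorem [7, 12, 16]: an undirected multigraph that is the union of its $s$–$t$ chains can be built by series and parallel compositions if and only if no two such chains traverse an edge in opposite directions. Our hypothesis gives such a construction for the underlying graph of $H$. Every $s$–$t$ chain follows both the orientation of $H$ and the orientation given by the construction, so the two orientations agree. □

**Proposition 1** *Every non-trivial Benders inequality associated to an extreme ray of $P_D$ is a metric inequality if and only if $G^k$ is series-parallel, with terminals $O(k)$ and $D(k)$, for every $k\in K$.*

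*Proof* Suppose that every $G^k$ is series-parallel, and let $(\pi,\alpha)$ be a non-trivial extreme ray. Fix $k$, and call $(i,j)\in A^k$ *tight* if $\pi^k_j-\pi^k_i=\alpha_{ij}$.

The tight arcs, taken without directions, connect $N^k$. Otherwise $\pi^k$ could be shifted slightly in both directions on a component not containing $O(k)$, contrary to Lemma 1(b). Hence there is an $O(k)$–$D(k)$ chain $P$ of tight arcs. By Lemma 2 it is a path, so $\pi^k_{D(k)}=\alpha(P)\ge\ell_k(\alpha)$. By Lemma 1(a), the inequality is metric.

Conversely, suppose that some $G^k$ is not series-parallel. By Lemma 2, some $O(k)$–$D(k)$ chain $R$ in $G^k$ traverses an arc $e=(i,j)$ from $j$ to $i$. Let $\Phi$ be the face of $P_D$ on which every arc of $R$ is tight for commodity $k$ and $\alpha_a=0$ for all $a\in R\setminus\{e\}$. Summing along $R$ gives

$$\pi^k_{D(k)}=-\alpha_e\quad\text{on }\Phi .$$

Let $S$ be the set of nodes of $R$ from $O(k)$ to $j$. Set $\pi^k=0$ on $S$, $\pi^k=-1$ on $N^k\setminus S$, and $\pi^l=0$ for $l\ne k$. Set $\alpha_a=1$ on the arcs of $A^k$ that enter $S$, and $\alpha_a=0$ elsewhere. This ray belongs to $\Phi$ and has $\alpha_e=1$.

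Therefore some extreme ray in $\Phi$ has $\alpha_e>0$. It is non-trivial and satisfies $\pi^k_{D(k)}<0\le\ell_k(\alpha)$, so its inequality is not metric. □

The failure is not confined to rays with negative potentials. It also affects cuts that a Benders algorithm can generate.

*Example 1* Take nodes $0,\dots,4$ and arcs $(0,1)$, $(1,2)$, $(1,3)$, $(2,3)$, $(2,4)$, $(3,4)$. Commodity 1 goes from node 1 to node 4, and commodity 2 from node 0 to node 4. Consider the ray

$$\alpha=e_{12}+e_{34},\qquad (\pi^1_1,\pi^1_2,\pi^1_3,\pi^1_4)=(0,1,0,1),\qquad \pi^2=0 .$$

On the smallest face containing it, $\alpha$ vanishes outside $(1,2)$ and $(3,4)$. The arcs $(0,1),(1,3),(2,3),(2,4)$ are tight for commodity 2, which forces $\pi^2=0$. The arcs $(1,2),(1,3),(2,4),(3,4)$ are tight for commodity 1, which forces $\pi^1_3=0$ and $\pi_2^1=\pi_4^1=\alpha_{12}=\alpha_{34}$. The face is thus one-dimensional, and the ray is extreme. Its Benders inequality is

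$$\omega_{12}+\omega_{34}\ge d_1,$$

whereas the metric inequality is $\omega_{12}+\omega_{34}\ge d_1+d_2$.

This example locates the gap in the proof in [5]. For commodity 2, the node set constructed there is $\{2,3,4\}$. The tight arc $(1,3)$ enters this set, so the step length $\delta$, asserted there to be positive, is zero. Propositions 2–4 of [5] are proved independently of this statement.

## 3 Formulations with the metric property

We now change the formulation so that the conclusion of Proposition 1 holds on every network. We then show that, in the worst case, no block formulation can be substantially smaller.

### 3.1 Series-parallel expansions

Fix a commodity $k$ and distinct nodes $u,v\in N^k$. A *$(u,v)$-expansion* is a series-parallel digraph whose arcs are labelled by arcs of $A^k$, such that the labels along each source–sink path form a walk from $u$ to $v$. It *covers* a path of $G^k$ if that path is one of these walks.

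We allow the empty expansion, which covers nothing. Empty parts are ignored in a parallel composition, and a series composition with an empty part is empty.

Let $H^k$ be an $(O(k),D(k))$-expansion that covers all $O(k)$–$D(k)$ paths. It defines a block as follows. The system $M^kx=b^k$ consists of the conservation equations for a unit flow in $H^k$, with the source equation removed. The entry $(U^kx)_a$ is the total flow on the arcs labelled $a$.

**Lemma 3** *These blocks form a block formulation with the metric property.*

*Proof* Since $H^k$ is acyclic, its unit flows are the convex combinations of its source–sink paths. Each such path represents a walk that contains an $O(k)$–$D(k)$ path, and every $O(k)$–$D(k)$ path is represented. This proves (1).

Let $(z,\alpha)$ be a non-trivial extreme ray. The vector $z^k$ is a potential on $H^k$, where each arc has the length of its label. As in the proof of Proposition 1, Lemma 1(b) gives a source–sink chain of tight arcs, and Lemma 2 shows that it is a path. Hence $\lambda_k$ is the length of an $O(k)$–$D(k)$ walk. So $\lambda_k\ge\ell_k(\alpha)$, and Lemma 1(a) completes the proof. □

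**Proposition 2** *Every network has a block formulation with the metric property in which*

$$m_k\le n_k\,(2\tau_k+4)^{4\lceil\log_2n_k\rceil},\qquad\forall k\in K,$$

*where $n_k=|N^k|$ and $\tau_k$ is the treewidth of the underlying undirected graph of $G^k$.*

*Proof* Fix $k$, and put $\tau=\tau_k$ and $c=4(\tau+2)^2$. We use the separator property of treewidth [18]: every non-empty $V\subseteq N^k$ has a subset $X$ with $|X|\le\tau+1$ such that each connected component of $G^k[V\setminus X]$ has at most $|V|/2$ nodes.

We prove the following claim by induction on $h+r$.

*Claim.* Let $h,r\ge0$ be integers, let $V\subseteq N^k$ satisfy $|V|<2^h$, and let $u\ne v$ be nodes of $G^k$. There is a $(u,v)$-expansion $H_{h,r}(V,u,v)$ with at most $(|V|+1)c^{h+r}$ arcs that covers every $u$–$v$ path of $G^k$ with at most $2^r$ arcs and all interior nodes in $V$.

If $V=\emptyset$ or $r=0$, take the single arc $(u,v)$ if it belongs to $A^k$, and the empty expansion otherwise.

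In the remaining case, $h,r\ge1$. Choose $X$ as above, and let $V_1,\dots,V_p$ be the components of $G^k[V\setminus X]$. If $X=V$, take $p=1$ and $V_1=\emptyset$. For each $x\in X\cup\{u\}$ and $y\in X\cup\{v\}$ with $x\ne y$, compose in series:

(1) $H_{h,r-1}(V,u,x)$, omitted if $x=u$;

(2) the parallel composition of $H_{h-1,r}(V_i,x,y)$ for $i=1,\dots,p$;

(3) $H_{h,r-1}(V,y,v)$, omitted if $y=v$.

Let $H_{h,r}(V,u,v)$ be the parallel composition of these expansions over all pairs $(x,y)$. There are at most $(\tau+2)^2$ pairs, and $\sum_i(|V_i|+1)\le2(|V|+1)$. The number of arcs is therefore at most

$$(\tau+2)^2\cdot4(|V|+1)c^{h+r-1}=(|V|+1)c^{h+r}.$$

Let $P$ be a path that must be covered. Choose an arc $e$ of $P$ with at most $2^{r-1}$ arcs before it and at most $2^{r-1}$ arcs after it. Let $x$ be the last node of $X\cup\{u\}$ on $P$ up to and including the tail of $e$. Let $y$ be the first node of $X\cup\{v\}$ on $P$ from the head of $e$ onwards.

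The interior nodes of the subpath from $x$ to $y$ lie in $V\setminus X$ and are consecutive, so they lie in a single $V_i$. This subpath is covered by part (2). The subpaths before $x$ and after $y$ are covered by parts (1) and (3). This proves the claim.

Apply the claim with $u=O(k)$, $v=D(k)$, $V=N^k\setminus\{u,v\}$ and $h=r=\lceil\log_2n_k\rceil$. The result then follows from Lemma 3. □

### 3.2 A matching lower bound

A real *monotone span program* [10] consists of a non-zero target vector and a finite family of real vectors, each labelled by an element of a ground set. It *accepts* a subset $Y$ of the ground set if the target lies in the linear span of the vectors with labels in $Y$. Its size is the number of vectors in the family.

We use the following result of Robere, Pitassi, Rossman and Cook [17], which Pitassi and Robere [15] extended to all fields.

**Lemma 4** ([15, 17]) *There is a constant $\gamma>0$ such that the following holds for all sufficiently large $q$. If a real monotone span program accepts exactly those arc sets of the complete digraph on $\{1,\dots,q\}$ that contain a path from $1$ to $q$, then its size is at least $q^{\gamma\log q}$.*

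For $q\geq 2$, define a layered network $L_q$ as follows. Layer $0$ is the node $s=(1,0)$, and layer $q$ is the node $t=(q,q)$. For $1\le h<q$, layer $h$ consists of the nodes $(v,h)$ with $1\le v\le q$. The arc set $E$ joins every node of a layer to every node of the next layer.

Add nodes $s',t'$ and arcs $(s',s),(t,t')$. Commodity 1 goes from $s$ to $t$, and commodity 2 from $s'$ to $t'$. The network is acyclic and has $q^2-q+4$ nodes.

**Proposition 3** *Let $q$ be sufficiently large, and consider any block formulation of $L_q$ with $m_2<q^{\gamma\log q-2}$. Then some extreme ray has a Benders inequality of the form*

$$\sum_{a\in C}\omega_a\ge d_1,$$

*while the metric inequality with the same left-hand side has right-hand side $d_1+d_2$. Consequently, a block formulation of $L_q$ with the metric property has $m_2\geq|N|^{\Omega(\log|N|)}$.*

*Proof* Assume that there is no such extreme ray. We turn block 2 into a monotone span program. Write $M,U,b$ for its data and $M_i$ for the columns of $M$.

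Each arc $a\in E$ is avoided by some $s$–$t$ path, so $\ell_2(e_a)=0$. By Lemma 1(a), we can choose $z_a\in F^2(e_a)$ with $b\cdot z_a=0$. For each column $i$ and each $Z\subseteq E$, put

$$S_i=\{a\in E\mid M_i\cdot z_a<(U^Te_a)_i\},\qquad I(Z)=\{i\mid S_i\subseteq Z\},\qquad z(Z)=\sum_{a\in E\setminus Z}z_a .$$

Then $z(Z)\in F^2(\chi_{E\setminus Z})$ and $b\cdot z(Z)=0$. The constraints tight at $z(Z)$ are exactly those in $I(Z)$. We claim that

$$Z\text{ contains an }s\text{–}t\text{ path}\iff b\in\operatorname{span}\{M_i\mid i\in I(Z)\}. \tag{4}$$

Suppose that $Z$ contains such a path. Then $\ell_2(\chi_{E\setminus Z})=0$, so $z(Z)$ is an optimal dual solution. By complementary slackness, an optimal primal solution $x$ is supported in $I(Z)$. Since $Mx=b$, the right-hand side of (4) holds.

Suppose next that the right-hand side of (4) holds for a set $Z$ with no $s$–$t$ path. Enlarging $Z$ enlarges $I(Z)$, so we may assume that $Z$ is maximal among the sets with no such path. Put $C=E\setminus Z$. For each $a\in C$ there is an $s$–$t$ path $P_a$ with $P_a\cap C=\{a\}$. In particular, $\ell_1(\chi_C)=\ell_2(\chi_C)=1$.

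Let $\Phi$ be the face of $Q$ defined by

$$\alpha_a=0\ \ (a\notin C),\qquad \lambda_1=\alpha(P_a)\ \ (a\in C),\qquad M_i\cdot z^2=(U^T\alpha)_i\ \ (i\in I(Z)).$$

On $\Phi$, the first two groups of equations give $\alpha=\lambda_1\chi_C$. The third group then gives

$$M_i\cdot z^2=\lambda_1\,M_i\cdot z(Z),\qquad\forall i\in I(Z).$$

Since $b$ is a linear combination of these columns, $\lambda_2=\lambda_1\,b\cdot z(Z)=0$ on $\Phi$.

The face contains a ray with $\lambda_1=1$: take $\alpha=\chi_C$, an optimal $z^1\in F^1(\chi_C)$, and $z^2=z(Z)$. It therefore contains an extreme ray with $\lambda_1>0$. After scaling, this ray has $\alpha=\chi_C$, $\lambda_1=1$ and $\lambda_2=0$, contrary to our assumption. This proves (4).

Now let $Y$ be an arc set of the complete digraph on $\{1,\dots,q\}$. Let $Z(Y)$ consist of the arcs $((u,h),(v,h+1))\in E$ with $u=v$ or $(u,v)\in Y$. Then $Z(Y)$ contains an $s$–$t$ path if and only if $Y$ contains a path from $1$ to $q$.

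Let $Y_i$ be the set of pairs $(u,v)$ with $u\ne v$ that have a copy in $S_i$. We have $i\in I(Z(Y))$ if and only if $Y_i\subseteq Y$. By (4), $Y$ contains a path from $1$ to $q$ if and only if

$$b\in\operatorname{span}\{M_i\mid Y_i\subseteq Y\}.$$

It remains to give each vector a single label. First take the quotient by the span of the columns with $Y_i=\emptyset$. The target $b$ stays non-zero, because $Y=\emptyset$ contains no path.

For each remaining column, write $Y_i=\{a_1,\dots,a_p\}$. Introduce new coordinates, private to $i$, with unit vectors $f_1,\dots,f_{p-1}$, and put $f_0=0$ and $f_p=M_i$. Replace $M_i$ by the vectors $f_j-f_{j-1}$, labelled $a_j$, for $j=1,\dots,p$.

A combination of these vectors vanishes in the new coordinates only if all $p$ coefficients are equal. It is then a multiple of $M_i$, and a non-zero multiple needs all the labels in $Y_i$. We obtain a monotone span program as in Lemma 4, of size at most $q^2m_2$. Hence $m_2\ge q^{\gamma\log q-2}$, a contradiction. □

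The inequality in Proposition 3 has a positive right-hand side, so the bound holds even if only cuts that some $\omega\ge0$ violates are required to be metric. Moreover, the demands are arbitrary. Below this size, an extreme ray can therefore miss the metric right-hand side by the arbitrarily large factor $1+d_2/d_1$.

## 4 Formulations with the facet property

A metric inequality may be a sum of other metric inequalities. In this section, we determine the cost of also excluding this redundancy.

The *path formulation* has one variable for each $O(k)$–$D(k)$ path. Here $M^k$ is a row of ones, $b^k=1$, and $U^k$ is the arc–path incidence matrix. The next statement is a standard consequence of polarity, which we include for completeness.

**Proposition 4** *The path formulation has the facet property, and its blocks have size at most $2^{|A|}$.*

*Proof* The size bound is immediate. We have $F^k(\alpha)=(-\infty,\ell_k(\alpha)]$. By Lemma 1(b), a non-trivial extreme ray thus has the form $(\ell(\alpha),\alpha)$, where $\ell=(\ell_k)_{k\in K}$.

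Its inequality supports $\Omega$, so it is a sum of facet-defining inequalities. These are metric inequalities for non-zero vectors $\alpha^1,\dots,\alpha^p$ satisfying

$$\alpha=\sum_i\alpha^i,\qquad\sum_kd_k\ell_k(\alpha)=\sum_kd_k\sum_i\ell_k(\alpha^i).$$

For every $k$ we have $\ell_k(\alpha)\ge\sum_i\ell_k(\alpha^i)$ and $d_k>0$, so equality holds for every $k$. Hence $(\ell(\alpha),\alpha)=\sum_i(\ell(\alpha^i),\alpha^i)$. By extremality, each $\alpha^i$ is proportional to $\alpha$, and the inequality is facet-defining. □

For the lower bound, fix $q\ge1$ and build a network $B_q$ in three steps.

(1) Take nodes $v_0,\dots,v_q$. For $h=1,\dots,q$, join $v_{h-1}$ to $v_h$ by two internally disjoint paths of two arcs each, which form *diamond $h$*. Let $E$ be the set of these $4q$ arcs. Add the arc $g=(v_0,v_q)$, and put $E^+=E\cup\{g\}$. Commodity $0$ goes from $v_0$ to $v_q$.

(2) Add two arcs $r_1,r_2$ on four new nodes.

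(3) For each $a\in E^+$ and $j\in\{1,2\}$, add a commodity $(a,j)$ with a new origin and a new destination. Join its origin to its destination by a *bypass* arc. Add four *connector* arcs, from its origin to the tails of $a$ and $r_j$, and from the heads of $a$ and $r_j$ to its destination.

Commodity $(a,j)$ has three *main routes*: the bypass, the three-arc path through $a$, and the three-arc path through $r_j$. It has other paths only if $a=g$, in which case $g$ can be replaced by a $v_0$–$v_q$ path in $E$. The network is acyclic and has $44q+13$ arcs. Every commodity has a series-parallel subnetwork, and $A^0=E^+$.

**Proposition 5** *Every block formulation of $B_q$ with the facet property has $m_0\ge2^q$.*

For comparison, the path formulation has $m_0=2^q+1$.

*Proof* Write $M,U,b$ for the data of block $0$. The polyhedron $F^0(\alpha)$ and the length $\ell_0(\alpha)$ depend only on the restriction $w$ of $\alpha$ to $E^+$, so we also write $F^0(w)$ and $\ell_0(w)$.

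By Lemma 1(a), $F^0(\chi_{E^+})$ has a vertex $\bar z$ with $b\cdot\bar z=1$. Choose a set $J$ of constraints tight at $\bar z$ such that $M_J$ is square and non-singular. For $w\in\mathbb R^{E^+}$, let $\Lambda w$ be the solution $z$ of $M_J^Tz=U_J^Tw$. The map $\Lambda$ is linear.

For $Z\subseteq E$, put $w(Z)=\chi_{E^+\setminus Z}$, and call $Z$ *path-free* if it contains no $v_0$–$v_q$ path. We first prove that

$$\Lambda w(Z)\in F^0(w(Z))\quad\text{and}\quad b\cdot\Lambda w(Z)=1\qquad\text{for every path-free }Z. \tag{5}$$

Fix such a set $Z$, and put $W_1=E^+\setminus Z$ and $W_2=Z$. For $j=1,2$, let $\alpha^j$ be the incidence vector of the set consisting of $r_j$, the arcs of $W_j$, and the bypasses of the commodities $(a,j)$ with $a\in W_j$.

Consider $\alpha=y_1\alpha^1+y_2\alpha^2$ with $y_1,y_2\ge0$. Every $v_0$–$v_q$ path meets $W_1$, and $g\in W_1$. Therefore

$$\ell_0(\alpha)=y_1,\qquad \ell_{(a,j)}(\alpha)=\begin{cases}y_j,&a\in W_j,\\0,&a\notin W_j.\end{cases}$$

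These lengths are linear in $(y_1,y_2)$. If $y_1,y_2>0$, the metric inequality for $\alpha$ is thus a positive combination of those for $\alpha^1$ and $\alpha^2$. Since $\alpha^1$ and $\alpha^2$ are linearly independent, it is not facet-defining. A non-metric Benders inequality does not support $\Omega$, so no Benders inequality with this $\alpha$ is facet-defining.

Let $\Phi$ be the face of $Q$ defined by the following equations:

- $\alpha$ vanishes outside the support of $\alpha^1+\alpha^2$;
- $\lambda_{(a,j)}=\alpha(P)$ for $j=1,2$, each $a\in W_j$, and each main route $P$ of commodity $(a,j)$.

On $\Phi$, the connectors have length zero. So for $a\in W_j$, the arc $a$, the arc $r_j$ and the bypass of $(a,j)$ have equal lengths. Every ray in $\Phi$ therefore has $\alpha=y_1\alpha^1+y_2\alpha^2$ with $y_1,y_2\ge0$. By the facet property, every extreme ray in $\Phi$ has $y_1y_2=0$.

Take $\alpha=\alpha^1+\alpha^2$, $z^0=\bar z$, and an optimal $z^k\in F^k(\alpha)$ for each other commodity. This ray lies in $\Phi$. Write it as a sum of extreme rays of $\Phi$, and group the terms according to whether $y_2=0$. We obtain

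$$\bar z=z'+z'',\qquad z'\in F^0(\alpha^1),\qquad z''\in F^0(\alpha^2).$$

The constraints in $J$ are tight for the sum, and hence for both terms. As $\alpha^1$ restricts to $w(Z)$, this gives $z'=\Lambda w(Z)$. Furthermore, $b\cdot z'\le\ell_0(\alpha^1)=1$ and $b\cdot z''\le\ell_0(\alpha^2)=0$. The two values add up to $1$, so $b\cdot z'=1$. This proves (5).

The empty set and the singletons of $E$ are path-free. By (5) and linearity, $b\cdot\Lambda e_a=0$ for each $a\in E$. Hence $b\cdot\Lambda w(Z)=1$ for *every* $Z\subseteq E$.

Define the linear slack functions

$$\sigma_i(w)=(U^Tw-M^T\Lambda w)_i,\qquad i=1,\dots,m_0 .$$

Let $P$ be one of the $2^q$ paths from $v_0$ to $v_q$ in $E$. Since $\ell_0(w(P))=0$ and $b\cdot\Lambda w(P)=1$, Lemma 1(a) shows that $\Lambda w(P)\notin F^0(w(P))$. So there is a column $i(P)$ with $\sigma_{i(P)}(w(P))<0$.

Two distinct paths $P,P'$ differ in some diamond. Let $a$ and $a'$ be their first arcs in that diamond, and put

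$$Z=(P\setminus\{a\})\cup\{a'\},\qquad Z'=(P'\setminus\{a'\})\cup\{a\}.$$

Neither set contains a path across that diamond, so both are path-free. Also $w(P)+w(P')=w(Z)+w(Z')$. By (5), for every column $i$,

$$\sigma_i(w(P))+\sigma_i(w(P'))=\sigma_i(w(Z))+\sigma_i(w(Z'))\ge0 .$$

Thus $i(P)\ne i(P')$, and $m_0\ge2^q$. □

## 5 Conclusion

The arc-flow formulation has the metric property exactly when every commodity has a series-parallel subnetwork. For general networks, the worst-case size of the largest block in a best block formulation is as follows.

| Requirement on the non-trivial extreme rays | Size |
|---|---|
| None | at most $\lvert A\rvert$ |
| All give metric inequalities | $\lvert N\rvert^{\Theta(\log\lvert N\rvert)}$ |
| All give facet-defining inequalities | $2^{\Theta(\lvert A\rvert)}$ |

One consequence is that the shortest path strengthening proposed in [5] can improve a cut even when the solver returns an extreme ray. No block formulation of polynomial size makes that step redundant on all networks. Our results concern formulation size, and we make no claim that the expansions of Sect. 3.1 are faster in practice than this strengthening.

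Both lower bounds assume that the commodities interact only through the capacity constraints. We leave open whether additional linking variables can give the metric property with polynomial size. We also leave open whether the dependence on treewidth in Proposition 2 is optimal for slowly growing treewidth, and whether Proposition 5 holds with a fixed number of commodities.
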